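\documentclass{article}
\usepackage[hmargin=1.2in,vmargin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\ghat}{\widehat{g}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Integrable Unbiased Gradient Estimators\\ and Subspaces of $c_0$}
\author{Claude}
\date{Autonomous unpublished manuscript}

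\begin{document}
\maketitle

\begin{abstract}
We determine when a gradient can be estimated without bias from an almost surely finite number of directional derivatives, allowing adaptive directions and any measurable reconstruction. On a separable Banach space $X$, an estimator that is unbiased and has finite expected norm for every gradient exists if and only if $X$ is isomorphic to a subspace of $c_0$. The infimum of the constants $\kappa$ in $\E\norm{\ghat}\le\kappa\norm{g}$ equals the distortion of $X$ in $c_0$. On an infinite-dimensional Hilbert space, it follows that a bounded positive definite preconditioner can be realized by an integrable estimator exactly when it is compact. We also show that finite expected cost and a finite second moment in the preconditioned norm can be achieved together exactly when the preconditioner is trace class. Finally, a majorization condition gives the exact trade-off between the preconditioner, this second moment and the tail of the number of queries. These results show how far the gradient estimator of Peixoto, Csillag, da Costa and Saporito can be improved.
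\end{abstract}

\section{Introduction}

Stochastic gradient methods minimize a differentiable risk $\risk$ by following a random vector $\ghat$ whose mean is the gradient $g=\nabla\risk(h)$. In function spaces, the accessible quantities are often the directional derivatives
\begin{equation}\label{eq:query}
    D\risk(h;v)=\ip{g,v},
\end{equation}
and each step can evaluate only finitely many of them.

Peixoto, Csillag, da Costa and Saporito \cite{source} showed that this is enough for convex optimization in an infinite-dimensional Hilbert space $\Hcal$. Their method, Functional Gradient-Free Descent (FGFD), draws a random dimension $K$ and then draws directions in a $K$-dimensional subspace. Its estimator satisfies
\begin{equation}\label{eq:fgfd}
    \E[\ghat]=Cg,\qquad \E\norm{C^{-1/2}\ghat}^2\le\kappa\norm{g}^2,
\end{equation}
for a compact preconditioner $C$. As a result, their convergence bounds compare the iterates only with points of the proper subspace $C^{1/2}(\Hcal)$. They also show that their estimator can have infinite variance when $C=I$, and they list unbiasedness with finite variance for all gradients among the main difficulties of the subject \cite[Corollary~1 and Section~1.2, issue~(iv)]{source}.

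This leaves open whether a better estimator could do without the preconditioner. We prove that none can, even if finite variance is weakened to $\E\norm{\ghat}<\infty$, and even if this is required only for gradients in a small ball, with no uniformity in $g$. The obstruction depends on the geometry of the space. Among separable Banach spaces, such estimators exist precisely on the isomorphic copies of subspaces of $c_0$, the space of null sequences with the supremum norm (Theorem~\ref{thm:main}). We then return to Hilbert spaces and identify the attainable preconditioners under three kinds of query budget (Theorems~\ref{thm:compact}--\ref{thm:frontier}). All of these results concern gradient estimators with a prescribed mean; they are not lower bounds for arbitrary optimization algorithms.

\subsection{A motivating example: sampling one coordinate}\label{sec:example}

Let $e_1,e_2,\ldots$ be the coordinate vectors of a sequence space. Draw $K$ with $\prob[K=k]=2^{-k}$ and set
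\begin{equation}\label{eq:one}
    \ghat=2^K\ip{g,e_K}\,e_K .
\end{equation}
Every coordinate of $\ghat$ has the correct mean, and $\E\norm{\ghat}=\sum_k|\ip{g,e_k}|$. For a risk on $c_0$, gradients belong to $\ell^1$, so $\E\norm{\ghat}=\norm{g}$. For a risk on $\ell^2$, all moments of $\norm{\ghat}$ of order $q\in(0,1)$ are finite, but the first moment is infinite whenever $g\notin\ell^1$.

One might hope to repair this by adapting to $g$. Suppose that the number $\norm{g}_{\ell^2}$ were known. By reading coordinates in order, we could find the first partial sum $p_k$ of $g$ with $\norm{g-p_k}\le4^{-k}\norm{g}$. With $p_0=0$, the estimator $2^K(p_K-p_{K-1})$ would be unbiased and bounded by $2\norm{g}$. Thus a single extra number removes the difficulty. The question is whether arbitrarily many adaptive queries of the form \eqref{eq:query} can replace it.

\subsection{Background: unbiased estimators and lower bounds}

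In $\R^d$, isotropic random directions give unbiased gradients with second moment of order $d\norm{g}^2$ \cite{ns}. Ma and Huang \cite{mh1,mh2} study unbiased and minimum-variance constructions in that setting. Sampling one term of a telescoping series, as above, is the debiasing device of \cite{mcleish,rg}. Recent lower bounds for derivative-free convex optimization \cite{kerger,zzql} count the queries needed to reach a given accuracy in finite dimension, which is a different question from ours.

The closest negative results come from information-based complexity. Heinrich \cite{heinrich} used truncated Gaussian priors to bound the worst-case error of randomized approximation from linear measurements. By averaging independent copies, bounds of this kind exclude unbiased estimators on $\Hcal$ whose variance and expected cost are both uniformly bounded on the unit ball. Kunsch, Novak and Wnuk \cite{knw} proved that non-compact operators cannot be approximated by non-adaptive randomized methods. Three obstacles separate these results from our question:
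\begin{enumerate}[label=(\roman*)]
\item The directions and their number may depend discontinuously on $g$, and there is no common bound on the cost.\label{o:adapt}
\item The function $g\mapsto\E\norm{\ghat}$ is only assumed finite. It need not be locally bounded, nor integrable under a given prior.\label{o:unif}
\item Non-compactness cannot be the reason for impossibility, since \eqref{eq:one} is an integrable estimator of the identity of $\ell^1$.\label{o:geom}
\end{enumerate}

We handle \ref{o:adapt} by adding a small truncated Gaussian perturbation to the gradient. Hiding a signal under Gaussian noise is familiar from \cite{pw,knw}; here it makes the law of the estimator weak$^*$ continuous in total variation. For \ref{o:unif}, we average $\exp(-\E\norm{\ghat})$ over the perturbation and take a logarithm. The main step shows that the resulting function satisfies an asymptotic $\ell^1$ inequality. For dual norms, inequalities of this type characterize subspaces of $c_0$, by work of Kalton and Werner \cite{kw} and of Godefroy, Kalton and Lancien \cite[Theorem~2.4]{gkl}. Our function need not be convex, so we resolve \ref{o:geom} by constructing the embedding directly.

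\paragraph{Notation} Throughout, $X$ is a real, separable, infinite-dimensional Banach space, $B$ is the closed unit ball of $X^*$, and $\ip{g,h}$ is the duality pairing. Gradients are elements of $X^*$. We equip $X^*$ with the $\sigma$-algebra generated by the maps $\ip{\cdot,h}$, for which the norm is measurable. As in \cite{source}, we fix a \emph{pre-basis} $b_1,b_2,\ldots$ of $X$, meaning a linearly independent sequence with dense span. The \emph{distortion} $\delta(X)$ is the infimum of $\norm{J}\norm{J^{-1}}$ over linear isomorphisms $J$ from $X$ onto subspaces of $c_0$, with $\inf\emptyset=\infty$. Open sets are norm-open unless stated otherwise.

\section{Strongly Unbiased Estimators}\label{sec:main}

An \emph{estimator} draws a seed $\omega$ from a probability space and, on input $g\in X^*$, observes
\[
    y_k=\ip{g,v_k(\omega,y_1,\ldots,y_{k-1})},\qquad k=1,2,\ldots,
\]
where the $v_k$ are measurable maps into $X$. After each $k\ge0$ queries, it decides whether to stop by a measurable rule based on $(\omega,y_1,\ldots,y_k)$. Let $Q$ be the number of queries made. The output $\ghat\in X^*$ is a measurable function of the \emph{transcript} $(\omega,y_1,\ldots,y_Q)$. We write $\prob_g$ and $\E_g$ for probability and expectation over the seed.

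We speak of an estimator \emph{on} $U\subset X^*$ if $\prob_g[Q<\infty]=1$ for every $g\in U$. It is \emph{weakly unbiased} on $U$ if $\ip{\ghat,h}$ is integrable with mean $\ip{g,h}$ for all $g\in U$ and $h\in X$. It is \emph{strongly unbiased} on $U$ if, in addition, $\E_g\norm{\ghat}<\infty$ for all $g\in U$. Unpreconditioned FGFD is weakly unbiased \cite[Proposition~1]{source}.

\begin{remark}
Our lower bounds also cover estimators that evaluate the risk, or its directional derivatives, at other points. For $\risk(h)=\ip{g,h}$, and for $\risk(h)=\frac12\norm{h}^2+\ip{g,h}$ on a Hilbert space, each such evaluation can be simulated with one query to $g=\nabla\risk(0)$.
\end{remark}

Let $U$ be open and nonempty. Choose a closed ball $A$ of positive radius and $\eta>0$ with $A+\eta B\subset U$. Take $f_1,f_2,\ldots\in B$ separating the points of $X$, and independent standard normal variables $\xi_i$. Define
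\begin{equation}\label{eq:noise}
    \Gamma=\frac{\eta}{2}\sum_{i\ge1}2^{-i}\xi_if_i,
    \qquad
    G\sim\text{law of $\Gamma$ conditioned on }\norm{\Gamma}\le\eta .
\end{equation}
The conditioning event has probability at least $1/2$, by Markov's inequality. Random inputs are always taken independent of the seed.

Our first result says that a weak$^*$ small change of the gradient raises a smoothed first moment by at least the norm of the change. The estimator rarely detects such a change, so it must produce the corresponding change of mean through rare, large outputs.

\begin{proposition}\label{prop:potential}
Let $q\ge1$, and let $\ghat$ be strongly unbiased on $U$, with $V(g)=\E_g\norm{\ghat}^q<\infty$ for all $g\in U$. Define $F:A\to[0,\infty)$ by
\[
    F(x)=-\log\E\,e^{-V(x+G)} .
\]
Let $a=1$ if $q=1$, and let $a>0$ be arbitrary if $q>1$. Then
\begin{equation}\label{eq:steep}
    \liminf_{n\to\infty}\big(F(x_n)-a\norm{x_n-x}\big)\ge F(x)
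\end{equation}
whenever $x_n\to x$ weak$^*$ in $A$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:potential}.
\end{proof}

A bounded function with this property produces an embedding into $c_0$.

\begin{proposition}\label{prop:embed}
Let $F:B\to\R$ be bounded and satisfy \eqref{eq:steep} with $a=1$ for all weak$^*$ convergent sequences in $B$. Then
\[
    \delta(X)\le\sup_{x\in B}F(x)+\sup_{x\in B}\big(\norm{x}-F(x)\big).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:embed}.
\end{proof}

For the converse, we use the \emph{boxes}
\[
    N(p,n)=\{y\in X^*: |\ip{y-p,b_i}|<1/n\text{ for }1\le i\le n\}.
\]
Membership of $g$ in $N(p,n)$ can be decided with $n$ queries. The boxes centered at $p$ form a neighborhood base at $p$ for the topology of pointwise convergence on the pre-basis. This topology is second countable, since it is inherited from $\R^\N$.

\begin{lemma}\label{lem:box}
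Let $X$ be a closed subspace of $c_0$, let $p\in X^*$ and let $\eps>0$. For all sufficiently large $n$,
\begin{equation}\label{eq:box}
    \norm{p}+\norm{y-p}\le(1+\eps)\norm{y}\qquad\text{for all }y\in N(p,n).
\end{equation}
\end{lemma}
\begin{proof}
The boxes decrease with $n$. If the claim fails, there is therefore a violating $y_n\in N(p,n)$ for every $n$. The triangle inequality gives $\eps\norm{y_n}<2\norm{p}$. Hence $p\ne0$, the sequence is bounded, and $y_n\to p$ weak$^*$.

Extend $y_n$ to $\tilde y_n\in\ell^1$ with the same norm. Along a subsequence, $\tilde y_n$ converges weak$^*$ to an extension $\tilde p$ of $p$. Coordinatewise convergence in $\ell^1$ gives
\[
    \norm{y_n}=\norm{\tilde p}_1+\norm{\tilde y_n-\tilde p}_1+o(1)\ge\norm{p}+\norm{y_n-p}+o(1).
\]
Since $y_n$ violates \eqref{eq:box}, this forces $\eps\norm{y_n}\to0$. Thus $p=0$, a contradiction.
\end{proof}

Still assuming $X\subset c_0$, fix $\eps>0$ and put $\eps_k=2^{-k}\eps$. We build a tree whose nodes $s$ carry a center $p_s$ and a set $O_s$. The root has center $0$ and set $X^*$. Given a node $s$ of depth $k-1$, choose for every $p\in O_s$ a box $N(p,n)\subset O_s$, with $n\ge k$, on which \eqref{eq:box} holds with $\eps_k$ in place of $\eps$. Countably many of these boxes cover $O_s$. Listed in a fixed order, they and their centers are the children of $s$. The tree does not depend on $g$, and Algorithm~\ref{alg} descends it to a random depth.

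\begin{algorithm}[ht]
\caption{A strongly unbiased estimator on a subspace of $c_0$}\label{alg}
Draw $K$ with $\prob[K=k]=2^{-k}$, and set $s\gets$ root, $p_0\gets0$\;
\For{$k=1,\ldots,K$}{
    Test the children of $s$ in order, until one whose box contains $g$ is found\;
    Replace $s$ by that child, and set $p_k\gets p_s$\;
}
\Return $\ghat=2^K(p_K-p_{K-1})$\;
\end{algorithm}

\begin{proposition}\label{prop:upper}
If $X$ is a closed subspace of $c_0$, then Algorithm~\ref{alg} is strongly unbiased on $X^*$, and $\E_g\norm{\ghat}\le(1+\eps)^2\norm{g}$ for all $g$.
\end{proposition}
\begin{proof}
The children of $s$ cover $O_s$, so each search ends after finitely many queries. Let $p_0,p_1,\ldots$ be the centers on the infinite branch selected by $g$. For $k\ge1$, both $g$ and $p_{k+1}$ lie in the box centered at $p_k$. By \eqref{eq:box},
\[
    \norm{p_k}\le(1+\eps)\norm{g},\qquad
    \norm{p_{k+1}-p_k}\le\norm{p_{k+1}}-\norm{p_k}+\eps_k\norm{p_{k+1}} .
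\]
Summing gives $\E_g\norm{\ghat}=\sum_{k\ge1}\norm{p_k-p_{k-1}}\le(1+\eps)^2\norm{g}$. In particular, $p_k$ converges in norm. The limit is $g$, because $|\ip{g-p_k,b_i}|<1/k$ for $i\le k$. Hence $\E_g\ghat=\sum_k(p_k-p_{k-1})=g$.
\end{proof}

Combining the three propositions gives our main result.

\begin{theorem}\label{thm:main}
Let $X$ be a separable, infinite-dimensional Banach space, and let $U\subset X^*$ be open and nonempty.
\begin{enumerate}[label=(\alph*)]
\item A strongly unbiased estimator on $U$ exists if and only if $X$ is isomorphic to a subspace of $c_0$.
\item For every $\kappa>\delta(X)$, there is a strongly unbiased estimator on $X^*$ that queries only pre-basis directions and satisfies $\E_g\norm{\ghat}\le\kappa\norm{g}$ for all $g$.
\item Every strongly unbiased estimator on the open unit ball satisfies $\sup_{\norm{g}<1}\E_g\norm{\ghat}\ge\delta(X)$.
\item For every strongly unbiased estimator on $U$ and every $q>1$, some $g\in U$ has $\E_g\norm{\ghat}^q=\infty$.
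\end{enumerate}
\end{theorem}
\begin{proof}
For (b), choose an embedding $J$ and $\eps>0$ with $(1+\eps)^2\norm{J}\norm{J^{-1}}\le\kappa$. Run Algorithm~\ref{alg} on $J(X)$, with pre-basis $(Jb_i)$ and input $g\circ J^{-1}$, and apply $J^*$ to the output. The queries are $\ip{g\circ J^{-1},Jb_i}=\ip{g,b_i}$. This also proves sufficiency in (a).

Now let $F$ be as in Proposition~\ref{prop:potential}. By \eqref{eq:steep}, its sublevel sets are norm-closed. Since $F$ is finite, Baire's theorem gives a ball $x_0+rB\subset A$, with $r>0$, on which $F$ is bounded. When $q=1$, Proposition~\ref{prop:embed} applies to $x\mapsto F(x_0+rx)/r$ and proves necessity in (a).

When $q>1$, choose unit functionals $\ell_n$ vanishing on $b_1,\ldots,b_n$. They are weak$^*$ null, so \eqref{eq:steep} gives $\liminf_n F(x_0+r\ell_n)\ge ar$ for every $a>0$. This contradicts boundedness and proves (d).

For (c), let $\kappa<\infty$ be the supremum. Take $q=1$, $\eta<1/2$, $r=1-2\eta$ and $A=rB$. Since $\norm{g}\le V(g)\le\kappa$ on the open unit ball, we have $\norm{x}-\eta\le F(x)\le\kappa$ on $A$. Applying Proposition~\ref{prop:embed} to $F(rx)/r$ yields $\delta(X)\le(\kappa+\eta)/(1-2\eta)$. Let $\eta\to0$.
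\end{proof}

\begin{corollary}\label{cor:reflexive}
Suppose that $X$ contains an infinite-dimensional reflexive subspace. Then no estimator is strongly unbiased on a nonempty open set. For every weakly unbiased estimator on $X^*$, there is a dense set of gradients at which the running averages of independent copies of $\ghat$ are almost surely unbounded.
\end{corollary}
\begin{proof}
Every infinite-dimensional closed subspace of $c_0$ contains a copy of $c_0$ \cite[Proposition~2.a.2]{lt}, and hence is not reflexive. Theorem~\ref{thm:main}(a) gives the first claim. For a weakly unbiased estimator, it follows that $\E_g\norm{\ghat}=\infty$ on a dense set. At such a gradient, independent copies satisfy $\limsup_n\norm{\ghat_n}/n=\infty$ almost surely, by Borel--Cantelli. This is incompatible with bounded running averages.
\end{proof}

The corollary covers infinite-dimensional separable Hilbert spaces and the Sobolev spaces $W^{\ell,p}(\Omega)$ with $1<p<\infty$. It also covers $L^1[0,1]$ and $C[0,1]$, which contain copies of $\ell^2$. On a Hilbert space, \eqref{eq:one} shows that the first moment cannot be replaced by any moment of lower order.

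\begin{remark}
Linear estimators do not suffice for Theorem~\ref{thm:main}(a). Suppose that $\ghat=\sum_{m\le Q}\ip{g,v_m}w_m$ is strongly unbiased on $X^*$, where $Q$, $v_m\in X$ and $w_m\in X^*$ depend only on the seed. Then $X^*$ is separable by the theorem, and the closed graph theorem gives $\E_g\norm{\ghat}\le\kappa\norm{g}$ for some $\kappa$. The operators
\[
    h\mapsto\E\Big[\ind\Big\{\sum_m\norm{v_m}\norm{w_m}\le k\Big\}\sum_m\ip{w_m,h}v_m\Big]
\]
are norm limits of finite-rank operators. They have norm at most $\kappa$ and converge to the identity in the weak operator topology as $k\to\infty$. Taking convex combinations shows that $X$ has the approximation property. Some subspaces of $c_0$ do not \cite[Section~2.d]{lt}.
\end{remark}

\section{Using the characterization to determine the attainable preconditioners}

We now return to the setting of FGFD and ask which operators $C$ can appear in \eqref{eq:fgfd}. We consider three budgets: $Q$ is almost surely finite, $Q$ has finite mean, or $Q$ has a prescribed tail.

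\subsection{Formal setup and parameters}

Let $\Hcal$ be a separable, infinite-dimensional Hilbert space, identified with its dual. Throughout this section, $C$ is bounded, self-adjoint, positive and injective. Put $\norm{h}_C=\norm{C^{-1/2}h}$ on $C^{1/2}(\Hcal)$, and $\norm{h}_C=\infty$ elsewhere. A \emph{$C$-estimator on $U$} is an estimator on $U$ with $\E_g\norm{\ghat}<\infty$ and $\E_g\ghat=Cg$ for all $g\in U$.

When $C$ is compact, let $\gamma_1\ge\gamma_2\ge\cdots>0$ be its eigenvalues, with orthonormal eigenbasis $(e_i)$. Our upper bounds use coordinate sampling, as in \cite{rt}. If $S\subset\N$ is a random finite set with $\prob[i\in S]=\gamma_i/\kappa$ for all $i$, then
\begin{equation}\label{eq:coord}
    \ghat=\kappa\sum_{i\in S}\ip{g,e_i}e_i
    \quad\text{satisfies}\quad
    Q=|S|,\quad\E_g\ghat=Cg,\quad\E_g\norm{\ghat}_C^2=\kappa\norm{g}^2 .
\end{equation}

\subsection{Case I: Finitely many queries}

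\begin{theorem}\label{thm:compact}
A $C$-estimator exists on a nonempty open set $U\subset\Hcal$ if and only if $C$ is compact. In that case, there is one on $\Hcal$ with $\E_g\norm{\ghat}_C^2=\norm{C}\norm{g}^2$.
\end{theorem}
\begin{proof}
If $C$ is compact, use \eqref{eq:coord} with $\kappa=\gamma_1$ and $S=\{1,\ldots,K\}$, where $\prob[K\ge i]=\gamma_i/\gamma_1$.

Otherwise, for some $\eps>0$, the spectral projection $P$ of $C$ for $[\eps,\infty)$ has infinite-dimensional range $\Hcal_0$. The restriction $C_0$ of $C$ to $\Hcal_0$ is invertible. Suppose that a $C$-estimator exists, and fix $g_0\in U$. For $x$ near zero in $\Hcal_0$, we can simulate it on $g_0+x$, since $\ip{g_0+x,v}=\ip{g_0,v}+\ip{x,Pv}$. Then $C_0^{-1}P(\ghat-Cg_0)$ is a strongly unbiased estimator of $x$. This contradicts Corollary~\ref{cor:reflexive}.
\end{proof}

For every attainable $C$, the space $C^{1/2}(\Hcal)$ is thus a countable union of compact sets, and is meagre in $\Hcal$. No change of estimator can make the hypothesis $h^\star\in C^{1/2}(\Hcal)$ of \cite[Theorem~4]{source} hold for all minimizers $h^\star$.

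\subsection{Case II: Finite expected number of queries}

As in Case I, the lower bound needs no uniformity in $g$.

\begin{theorem}\label{thm:trace}
Let $U\subset\Hcal$ be open and nonempty. There is a $C$-estimator on $U$ with
\[
    \E_g[Q]<\infty\quad\text{and}\quad\E_g\norm{\ghat}_C^2<\infty\qquad\text{for every }g\in U
\]
if and only if $\tr C<\infty$. In that case, one query suffices, with $\E_g\norm{\ghat}_C^2=(\tr C)\norm{g}^2$ on $\Hcal$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:trace}.
\end{proof}

\subsection{Case III: A prescribed tail for the number of queries}

\begin{theorem}\label{thm:frontier}
Let $C$ be compact, let $\kappa>0$, and let $1\ge t_1\ge t_2\ge\cdots$ tend to zero. There is a $C$-estimator on $\Hcal$ with
\[
    \E_g\norm{\ghat}_C^2\le\kappa\norm{g}^2\quad\text{and}\quad\prob_g[Q\ge i]\le t_i\qquad\text{for all }g\in\Hcal,\ i\in\N
\]
if and only if
\begin{equation}\label{eq:major}
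    \sum_{i=1}^k\gamma_i\le\kappa\sum_{i=1}^kt_i\qquad\text{for every }k\in\N .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:frontier}.
\end{proof}

Consider FGFD with $t_i=\prob[K\ge i]>0$, preconditioning parameters $\lambda_k=t_k$ and sample sizes $M_k=k$. It makes $Q=K$ queries, and its preconditioner has eigenvalues $\gamma_i=\E[t_K\mid K\ge i]$. By \cite[Lemma~1 and Corollary~2]{source}, we have $t_i/2\le\gamma_i\le t_i$, and \eqref{eq:fgfd} holds with $\kappa=6$.

\begin{corollary}
Among estimators on $\Hcal$ with $\prob_g[Q\ge i]\le t_i$ for all $g$ and $i$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item For the FGFD preconditioner above, the least possible $\kappa$ in \eqref{eq:fgfd} lies in $[1/2,1]$.
\item If $t_i=i^{-\alpha}$ with $0<\alpha<1$, then every $C$ for which \eqref{eq:fgfd} is attainable has $\gamma_k\le\kappa t_k/(1-\alpha)$ for all $k$.
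\item If $\sum_it_i<\infty$, then \eqref{eq:fgfd} is attainable for some $\kappa$ exactly when $C$ is trace class.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) follows from \eqref{eq:major} and $t_i/2\le\gamma_i\le t_i$. In (b), $C$ is compact by Theorem~\ref{thm:compact}, and \eqref{eq:major} gives $k\gamma_k\le\kappa k^{1-\alpha}/(1-\alpha)$. Part (c) follows from Theorem~\ref{thm:trace} and $t_1=1$.
\end{proof}

For the heavy tails in (b), the eigenvalues of the FGFD preconditioner therefore decay as slowly as possible, up to a constant factor. For the Poisson-type laws used in the experiments of \cite{source}, they decay faster than any power, although the same query budget permits every summable sequence.

\section{Conclusion}

On separable Banach spaces, integrable unbiased gradient estimation from finitely many directional derivatives characterizes the subspaces of $c_0$ up to isomorphism. On infinite-dimensional Hilbert spaces, it is impossible without a compact preconditioner, and the second-moment constant of FGFD with $M_k=k$ is within a factor of $12$ of the optimum for its preconditioner and query tail. Algorithm~\ref{alg} establishes existence only: we give no bound on its expected number of queries or on the work needed to build its tree. It would be interesting to know when these can be controlled, and which Banach spaces admit weakly unbiased estimators.

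\appendix
\section{Proofs of selected results}

\subsection{Proof of Proposition~\ref{prop:potential}}\label{app:potential}

Since the $f_i$ separate points, $[v,w]=\E[\ip{\Gamma,v}\ip{\Gamma,w}]$ is a continuous inner product on $X$. We begin with the standard orthonormalization of adaptive Gaussian measurements, cf.\ \cite[Chapter~6]{tww}. Let $\phi$ be the standard normal density.

\begin{lemma}\label{lem:gauss}
Consider the first $m$ queries of an estimator, ignoring its stopping rule. There are measurable directions $w_k=w_k(\omega,z_1,\ldots,z_{k-1})$, $k\le m$, that are $[\cdot,\cdot]$-orthonormal for every $(\omega,z)$ and have the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $z_k=\ip{g,w_k}$ for all $k$, then $y_k$ is a measurable function of $(\omega,z_1,\ldots,z_k)$, and this function does not depend on $g$.
\item On input $g=x+\Gamma$, with $x$ fixed, the conditional density of $z$ given $\omega$ is $\prod_{k\le m}\phi(z_k-\ip{x,w_k})$.
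\end{enumerate}
The same holds for $X=\R^m$ and a standard Gaussian vector $\Gamma$.
\end{lemma}
\begin{proof}
Obtain $w_k$ by applying Gram--Schmidt to $v_k$. If $v_k$ already lies in the span of $w_1,\ldots,w_{k-1}$, use instead the first $b_i$ outside that span. In either case, $y_k=\sum_{j\le k}[v_k,w_j]z_j$. This defines the construction recursively for every $z\in\R^m$ and proves (a).

For (b), we show by induction that, given $(\omega,z_1,\ldots,z_k)$, the restriction of $\Gamma$ to $\{w_1,\ldots,w_k\}^\perp$ is centered Gaussian with covariance $[\cdot,\cdot]$. This is clear for $k=0$. Given the first $k-1$ answers and $\omega$, the direction $w_k$ is a fixed unit vector in $\{w_1,\ldots,w_{k-1}\}^\perp$. Hence $\ip{\Gamma,w_k}$ is conditionally standard normal and independent of the restriction to $\{w_1,\ldots,w_k\}^\perp$. This completes the induction and gives the $k$-th factor of the density.
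\end{proof}

\begin{lemma}\label{lem:tv}
Take any estimator on $U$, and let $x_n\to x$ weak$^*$ in $A$. The law of the transcript on input $x_n+G$ converges in total variation to its law on input $x+G$.
\end{lemma}
\begin{proof}
Fix $m$, and write $Y(g)=(\omega,y_1,\ldots,y_m)$, ignoring the stopping rule. The weight $\rho=\ind\{\norm{\Gamma}\le\eta\}/\prob[\norm{\Gamma}\le\eta]$ is a measurable function of $(\ip{\Gamma,b_i})_{i\ge1}$. Given $\eps>0$, we can therefore choose $\ell$ and a bounded Lipschitz function $\theta$ on $\R^\ell$ such that
\[
    \E|\rho-\theta(\beta(\Gamma))|\le\eps,\qquad\text{where }\beta(g)=(\ip{g,b_i})_{i\le\ell}.
\]
Append $b_1,\ldots,b_\ell$ to the first $m$ queries and apply Lemma~\ref{lem:gauss}. The densities in (b) converge pointwise, because $\ip{x_n,w}\to\ip{x,w}$ for every $w\in X$. By Scheff\'e's lemma and (a), the law of $(Y,\beta)(x_n+\Gamma)$ converges in total variation to that of $(Y,\beta)(x+\Gamma)$.

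Let $f$ be measurable with $|f|\le1$. Since $\beta(x_n)\to\beta(x)$, the quantity $\E f(Y(x_n+G))=\E[\rho f(Y(x_n+\Gamma))]$ is within $\eps+o(1)$ of
\[
    \E\big[\theta\big(\beta(x_n+\Gamma)-\beta(x)\big)\,f(Y(x_n+\Gamma))\big].
\]
This converges to $\E[\theta(\beta(\Gamma))f(Y(x+\Gamma))]$, which is within $\eps$ of $\E f(Y(x+G))$. All these estimates are uniform in $f$. Hence $Y(x_n+G)$ converges in total variation to $Y(x+G)$.

Finally, $Y$ determines the event $\{Q\le m\}$ and the transcript on that event. On input $x+G\in U$, its probability tends to one as $m\to\infty$. The claim follows.
\end{proof}

\begin{lemma}\label{lem:means}
In the setting of Lemma~\ref{lem:tv}, let $\psi_n$ be measurable functions of the transcript with values in a common interval $[-D,D]$, and put $\bar\psi_n(g)=\E_g\psi_n$. For every Lipschitz function $\theta$ on $[-D,D]$,
\[
    \E\,\theta(\bar\psi_n(x_n+G))-\E\,\theta(\bar\psi_n(x+G))\to0 .
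\]
\end{lemma}
\begin{proof}
Run $m$ copies of the estimator on the same input, with independent seeds. This is again an estimator on $U$. For every input $g\in U$, the average of the $m$ values of $\psi_n$ is within $D/\sqrt m$ of $\bar\psi_n(g)$ in $L^1$. Applying Lemma~\ref{lem:tv} to the combined transcript shows that the absolute value of the displayed difference has limit superior at most $2\,\mathrm{Lip}(\theta)D/\sqrt m$. Let $m\to\infty$.
\end{proof}

We can now prove the proposition. The function $F$ is finite and nonnegative because $0\le V<\infty$ on $U$. Pass to a subsequence along which the limit inferior in \eqref{eq:steep} is attained, and write $g_n=x_n+G$ and $g_\infty=x+G$. Choose $u_n\in X$ with
\begin{equation}\label{eq:un}
    \norm{u_n}=a,\qquad\ip{x_n-x,u_n}\ge a\norm{x_n-x}-1/n .
\end{equation}
By a diagonal argument, we may assume that $\ip{x,u_n}$ and every $\ip{f_i,u_n}$ converge. The vector $G$ is bounded and lies in the closed span of the $f_i$. Hence $\ip{g_\infty,u_n}$ converges almost surely and in $L^1$. Given $\eps>0$, we can thus fix $u=u_{n_0}$ such that
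\begin{equation}\label{eq:u}
    \E|\ip{g_\infty,u_n-u}|\le\eps\qquad\text{for all }n\ge n_0 .
\end{equation}

For $M>0$ and $g\in U$, define
\[
    Z_n(g)=\E_g\min\big\{\norm{\ghat}^q-\ip{\ghat,u_n},\,M\big\},
    \qquad
    \Delta_M(g)=\E_g\big(\norm{\ghat}^q+a\norm{\ghat}-M\big)_+ .
\]
Unbiasedness gives
\begin{equation}\label{eq:sandwich}
    V(g)-\Delta_M(g)\le\ip{g,u_n}+Z_n(g)\le V(g),
\end{equation}
and $\Delta_M(g)\to0$ as $M\to\infty$ for every $g\in U$. By our choice of $a$, the constant $c=\sup_{t\ge0}(at-t^q)$ is finite, and the minimum defining $Z_n$ takes values in $[-c,M]$. Put $R=c+a\sup\{\norm{g}:g\in A+\eta B\}$. The exponential is $e^R$-Lipschitz on $(-\infty,R]$, so as $n\to\infty$,
\begin{align*}
    e^{\ip{x_n-x,u_n}-F(x_n)}
    &\le\E\exp\big(-\ip{g_\infty,u_n}-Z_n(g_n)\big)\\
    &\le\E\exp\big(-\ip{g_n,u}-Z_n(g_n)\big)+e^R\eps+o(1)\\
    &=\E\exp\big(-\ip{g_\infty,u}-Z_n(g_\infty)\big)+e^R\eps+o(1)\\
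    &\le\E\exp\big(-\ip{g_\infty,u_n}-Z_n(g_\infty)\big)+2e^R\eps+o(1)\\
    &\le\E\min\big\{e^R,\ e^{\Delta_M(g_\infty)-V(g_\infty)}\big\}+2e^R\eps+o(1).
\end{align*}
The first and last lines use \eqref{eq:sandwich}. The second uses \eqref{eq:u} and $\ip{x_n-x,u}\to0$, and the fourth uses \eqref{eq:u}. The third is Lemma~\ref{lem:means}, applied to the estimator with one extra query in direction $u$ and to
\[
    \psi_n=\ip{g,u}+\min\{\norm{\ghat}^q-\ip{\ghat,u_n},M\}.
\]
Here the extra answer may be clipped to $[-R,R]$, which changes nothing on $A+\eta B$.

Let $n\to\infty$, then $\eps\to0$, and then $M\to\infty$. Dominated convergence gives
\[
    \limsup_n e^{\ip{x_n-x,u_n}-F(x_n)}\le e^{-F(x)}.
\]
Together with \eqref{eq:un}, this is \eqref{eq:steep}. \qed

\subsection{Proof of Proposition~\ref{prop:embed}}\label{app:embed}

Let $L$ be the claimed bound. Fix $\eps>0$, and put $\eps_k=2^{-k}\eps$ for $k\ge0$. The ball $B$ is weak$^*$ compact and metrizable. By \eqref{eq:steep}, for each $p\in B$ and $k\ge1$, there is a weak$^*$ closed neighborhood $W(p,k)$ of $p$ in $B$ whose points $y$ satisfy
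\begin{equation}\label{eq:nbhd}
    \norm{y-p}\le F(y)-F(p)+\eps_k,
    \qquad
    |\ip{y-p,b_i}|\le\eps_k/k\quad(i\le k).
\end{equation}

We construct a finitely branching tree of pairs $(p_s,A_s)$, with $A_s$ weak$^*$ compact and $p_s\in A_s$. The root is $(0,B)$. Given a node $s$ of depth $k-1$, cover $A_s$ by finitely many sets $W(p,k)$ with $p\in A_s$. The corresponding pairs $(p,A_s\cap W(p,k))$ are its children.

For a node $s$ of depth $k\ge1$ with parent $s^-$, set
\[
    d_s=p_s-p_{s^-},\qquad \ell_s=\frac{d_s}{\norm{d_s}+\eps_{k-1}}\in B .
\]
If $k\ge2$, then $p_s\in W(p_{s^-},k-1)$, so $|\ip{\ell_s,b_i}|\le1/(k-1)$ for $i\le k-1$. Each depth has finitely many nodes. Listed by depth, the $\ell_s$ therefore form a weak$^*$ null sequence, and $Jh=(\ip{\ell_s,h})_s$ defines an operator $J:X\to c_0$ with $\norm{J}\le1$.

Given $g\in B$, choose a branch $s_1,s_2,\ldots$ with $g\in A_{s_k}$ for all $k$. The second part of \eqref{eq:nbhd} gives $p_{s_k}\to g$ weak$^*$. The first part telescopes to
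\[
    \sum_{k=1}^m\norm{d_{s_k}}\le\norm{p_{s_1}}+F(p_{s_m})-F(p_{s_1})+\eps\le L+\eps .
\]
Consequently, for every $h\in X$,
\[
    |\ip{g,h}|\le\sum_{k\ge1}\big(\norm{d_{s_k}}+\eps_{k-1}\big)|\ip{\ell_{s_k},h}|\le(L+3\eps)\norm{Jh}_\infty .
\]
Taking the supremum over $g\in B$ gives $\norm{h}\le(L+3\eps)\norm{Jh}_\infty$. Thus $\delta(X)\le L+3\eps$ for every $\eps>0$. \qed

\subsection{Proof of Theorem~\ref{thm:trace}}\label{app:trace}

If $\tr C<\infty$, use \eqref{eq:coord} with $\kappa=\tr C$ and $S=\{i\}$ with probability $\gamma_i/\kappa$.

For the converse, $C$ is compact by Theorem~\ref{thm:compact}. Put $s_k=\sum_{i\le k}\gamma_i$. For fixed $k$, $g_0\in\Hcal$ and $\sigma>0$, we run the estimator on the random input
\begin{equation}\label{eq:prior}
    g=g_0+\sigma\sum_{i=1}^k\sqrt{\gamma_i}\,\zeta_ie_i,\qquad\zeta\sim\mathcal N(0,I_k).
\end{equation}
Define $Y\in\R^k$ by $Y_i=\ip{\ghat,e_i}/\sqrt{\gamma_i}$, with $Y=0$ if $Q=\infty$. Whenever $g\in U$, we have $\norm{Y}\le\norm{\ghat}_C$ almost surely, and
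\begin{equation}\label{eq:Ymean}
    \E_gY_i=\sqrt{\gamma_i}\,\ip{g_0,e_i}+\sigma\gamma_i\zeta_i .
\end{equation}

\begin{lemma}\label{lem:corr}
For any estimator run on \eqref{eq:prior}, there are random variables $D\ge0$, $W\ge0$ and $Z$ such that $\ip{Y,\zeta}\le\norm{Y}(D+Z)$ and
\[
    \E[Z\mid Y]=0,\quad\E Z^2\le1,\quad\E D^2=\E\min\{Q,k\},\quad D^2\le2Q+W,\quad\E W\le4 .
\]
\end{lemma}
\begin{proof}
After subtracting a known constant, each answer is a linear measurement of $\zeta$. Lemma~\ref{lem:gauss} in $\R^k$ gives $\zeta=\sum_{j\le k}z_jw_j$, where the $z_j$ are independent standard normal variables, independent of $\omega$. The $w_j$ are orthonormal and predictable for the filtration $\Gcal_j=\sigma(\omega,z_1,\ldots,z_j)$.

The variable $T=\min\{Q,k\}$ is a stopping time, and $Y$ is $\Gcal_T$-measurable. Indeed, if $T<k$ the whole transcript is known at time $T$, and if $T=k$ then $\omega$ and $\zeta$ are known. Put $e=Y/\norm{Y}$, with $e=0$ if $Y=0$, and define
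\[
    D^2=\sum_{j\le T}z_j^2,\qquad Z=\sum_{j=1}^k\ind\{T<j\}\ip{e,w_j}z_j,\qquad W=\max_{0\le j\le k}\sum_{i\le j}(z_i^2-2).
\]
Cauchy--Schwarz gives $\ip{Y,\zeta}\le\norm{Y}(D+Z)$. The coefficients of $Z$ are predictable, vanish up to time $T$, and have squares summing to at most one. Hence $\E[Z\mid\Gcal_T]=0$ and $\E Z^2\le1$. Wald's identity gives $\E D^2=\E T$, and $D^2\le2T+W$ by definition.

Finally, $\E e^{(z_1^2-2)/4}=\sqrt{2/e}<1$. The maximal inequality for nonnegative supermartingales gives $\prob[W\ge t]\le e^{-t/4}$, so $\E W\le4$.
\end{proof}

Now put $V(g)=\E_g[Q+\norm{\ghat}_C^2]$, and take $A$ and $G$ as in \eqref{eq:noise}. The function $\Phi(x)=\E e^{-V(x+G)}$ is positive on $A$. Replacing $Q+\norm{\ghat}_C^2$ by its minimum with $M$ gives a continuous function of $x$, by Lemma~\ref{lem:means}. These functions decrease to $\Phi$ as $M\to\infty$, so $\Phi$ is upper semicontinuous.

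By Baire's theorem, there are $c\in(0,1/2]$ and a ball $x_0+rB\subset A$, with $r>0$, on which $\Phi\ge2c$. With $L=\log(1/c)$, this implies
\[
    \prob[V(x+G)\le L]\ge c\qquad\text{for all }x\in x_0+rB .
\]
Fix $k$ and take $\sigma^2=r^2/(2s_k)$. By Markov's inequality, the random term in \eqref{eq:prior} has norm at most $r$ with probability at least $1/2$. By Fubini's theorem, there is then a fixed $g_0\in x_0+\eta B$ for which the event
\[
    \Ecal=\{g\in U\text{ and }V(g)\le L\}
\]
has probability at least $c/2$ under \eqref{eq:prior}. This event depends only on $\zeta$.

Since $\prob[|\zeta_i|\le c/4]\le c/4$, we have $\E[\ind_\Ecal\zeta_i^2]\ge(c/4)^3$. Hence \eqref{eq:Ymean} gives
\[
    \E[\ind_\Ecal\ip{Y,\zeta}]\ge(c/4)^3\sigma s_k-\norm{C^{1/2}g_0}
    \ge(c/4)^3r\sqrt{s_k/2}-\norm{C}^{1/2}(\norm{x_0}+\eta).
\]
On the other hand, $\E[\ind_\Ecal\norm{Y}^2]\le L$ and $\E[\ind_\Ecal Q]\le L$. Lemma~\ref{lem:corr} and Cauchy--Schwarz give
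\[
    \E[\ind_\Ecal\ip{Y,\zeta}]\le\sqrt L\,\big(\sqrt{2L+4}+1\big).
\]
None of $c$, $r$, $x_0$, $\eta$ and $L$ depends on $k$. Therefore $\tr C=\sup_ks_k<\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:frontier}}\label{app:frontier}

Suppose that the estimator exists, and use \eqref{eq:prior} with $g_0=0$ and $\sigma=1$. Then $\E\norm{Y}^2\le\kappa\E\norm{g}^2=\kappa s_k$, while \eqref{eq:Ymean} gives $\E\ip{Y,\zeta}=s_k$. In Lemma~\ref{lem:corr}, we have $\E[\norm{Y}Z]=0$. Hence
\[
    s_k^2\le\E\norm{Y}^2\;\E\min\{Q,k\}\le\kappa s_k\sum_{i\le k}t_i ,
\]
which is \eqref{eq:major}.

Conversely, assume \eqref{eq:major} and put $\pi_i=\gamma_i/\kappa$. We use the following classical fact \cite[Section~2.C]{moa}. Suppose that $\pi,t\in\R^k$ are nonnegative and nonincreasing, and that each partial sum of $\pi$ is at most the corresponding partial sum of $t$. Then $\pi$ is a convex combination of vectors $Pt$, where each $P$ is a zero-one matrix with at most one nonzero entry in every row and column.

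For each $k$, this gives a random matrix $P_k$ of that form with $\E[P_k(t_i)_{i\le k}]=(\pi_i)_{i\le k}$. Independently, draw an integer $K\ge0$ with $\prob[K\ge i]=t_i$. Let $S_k\subset\{1,\ldots,k\}$ have indicator vector $P_k(\ind\{K\ge i\})_{i\le k}$. Then $|S_k|\le K$, and $\prob[i\in S_k]=\pi_i$ for $i\le k$.

The space $\{0,1\}^\N$ is compact and metrizable, so a subsequence of the $S_k$ converges in law to a random set $S$. The condition $i\in S$ is both open and closed, so $\prob[i\in S]=\pi_i$. The condition $|S|\ge i$ is open, so the portmanteau theorem gives $\prob[|S|\ge i]\le t_i$. In particular, $S$ is almost surely finite, and \eqref{eq:coord} is the required estimator. \qed

\end{document}
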